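# Lost Units in Competitive Learning with VLRPs: A Poisson Law and a Sharp Threshold for Power-Law Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Simple competitive learning (the Kohonen algorithm without neighbours, or online $k$-means) is studied with $N\ge2$ units and deterministic vanishing learning rate parameters (VLRPs) $\eta_n$ of infinite sum. The inputs are i.i.d., with a positive density on $\mathbb R^M$ or on a half-line and a power tail of index $\alpha>2$. We prove that the number of units far from the origin at time $n$ is asymptotically a Poisson variable truncated at $N-1$, and we identify its parameter. For nonincreasing rates, the weights are bounded in probability if and only if $\eta_n^{\alpha-1}\log n\to0$. If this quantity tends to infinity, all units but one are lost, and the distortion tends in probability to the variance of the input. For Pareto inputs, $\eta_n^{\alpha-1}\log n\to0$ is also necessary and sufficient for nonincreasing rates to give convergence in probability to the global minimum.

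**Keywords**—Competitive learning, Vanishing learning rate parameters (VLRPs), Supermartingale, Heavy tails, Poisson approximation.

## 1. INTRODUCTION

Convergence theorems for competitive learning usually require the learning rates to satisfy

$$\sum_n\eta_n=\infty,\tag{I}$$

$$\sum_n\eta_n^2<\infty.\tag{II}$$

For a linear algorithm, Ritter, Martinetz and Schulten [1] observed that (II) can be weakened to

$$\lim_{n\to\infty}\eta_n=0.\tag{II$'$}$$

Feng and Tirozzi [2] proposed to use this freedom in order to leave local minima. For a diffusion model on a compact domain, they obtained annealing rates lying between $1/\log t$ and $1/\sqrt{\log t}$. They remarked that (I) and (II′) suffice when there is a single minimum, and that still slower cooling is allowed [2, Remarks 3 and 4]. They recommended such rates for competitive learning itself.

This leads to the question: how slowly may the rate of the actual algorithm vanish? We answer it for inputs with a power tail of index $\alpha>2$, hence with finite variance. Put $t_n=\eta_1+\dots+\eta_n$. Under (I) and (II′), the number of lost units at time $n$ is asymptotically Poisson with parameter

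$$\kappa\sum_{k\le n}\frac{\eta_k^\alpha}{1+t_n-t_k},$$

truncated at $N-1$, where $\kappa$ depends only on the tail (Theorem 2). For nonincreasing rates, the weights are therefore bounded in probability exactly when

$$\lim_{n\to\infty}\eta_n^{\alpha-1}\log n=0.\tag{II$''$}$$

The rate $1/\log n$ satisfies (II″) for every $\alpha>2$. Every rate $(\log n)^{-\beta}$ with $0<\beta<1$ loses all units but one for some Pareto input of finite variance, although the distortion of this input has only one stationary point. The theorems of [2] concern compact domains and are not contradicted. Our result shows how far their learning rates can be carried beyond that setting.

The convergence theory of competitive learning in [3–5] deals with bounded inputs. For general stochastic approximation, (II) has recently been replaced by the sharp condition $\sum\eta_n^p<\infty$ for almost sure convergence under $p$-th moment assumptions [6,7]. These results require a Liapunov drift condition or a coercive objective. Slower rates give weaker modes of convergence under a stability assumption [8]. The distortion is not coercive, since it stays bounded when one unit goes to infinity, and stability is precisely what is at issue here. Related phase transitions occur in annealing with Lévy noise, at a polynomial cooling rate [9], and with Brownian noise in slowly growing potentials [10].

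The closest phenomenon known to us is due to Blanchard, Jaffe and Zhivotovskiy [11]. They show that extreme samples can capture centres of the *empirically optimal* clustering when the variance is infinite. For finite variance that estimator is consistent [12], so the loss found here is caused by the online dynamics. To our knowledge, neither the logarithmic threshold nor the Poisson law has been obtained before.

The separation of heavy-tailed noise into rare large jumps and nearly deterministic motion is borrowed from the theory of metastability [13,14]. Here an unbounded number of spatial scales contribute, and we need a Liapunov function that works on all of them. Section 2 contains the results and examples. Section 3 constructs this function and proves the main theorem.

## 2. A LIMIT THEOREM

### 2.1. Notation and Results

Let $\Omega=\mathbb R^M$, or let $M=1$ and $\Omega=[0,\infty)$. The inputs $\xi,\xi_1,\xi_2,\dots$ are i.i.d. in $\Omega$, and $\mathcal F_n$ is generated by $\xi_1,\dots,\xi_n$. There are $N\ge2$ units, started at distinct deterministic points of $\Omega$. At step $n$ the winner $I$ is the unit nearest to $\xi_n$, ties being broken by index. Only the winner moves:

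$$w_I(n)=w_I(n-1)+\eta_n\big(\xi_n-w_I(n-1)\big).\tag{1}$$

The rates $\eta_n\in(0,1)$ are deterministic and satisfy (I) and (II′). They need not be monotone. Since $\eta_n<1$, the weights remain distinct.

We assume throughout that $\xi$ has a density $f>0$ on $\Omega$, and that

$$|x|^{\alpha+M}f(x)-\varphi(x/|x|)\to0\qquad\text{as }|x|\to\infty\text{ in }\Omega,\tag{2}$$

where $\alpha>2$ and $\varphi$ is continuous and positive on the unit vectors of $\Omega$. Let $\nu(dx)=\varphi(x/|x|)|x|^{-\alpha-M}dx$ on $\Omega$, and $A=\nu\{|x|>1\}$.

All norms are Euclidean, $w_J=(w_i)_{i\in J}$, and $c,C$ are positive constants which may change from line to line. By (2), for $r>0$,

$$E\big[|\xi|^p;|\xi|>r\big]\le Cr^{p-\alpha}\quad(p=0,1,2),\qquad E\big[|\xi|^{2\alpha};|\xi|\le r\big]\le Cr^\alpha.\tag{3}$$

For a configuration $w$ of any number of units, the distortion and the mean displacement are

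$$D(w)=E\min_i|\xi-w_i|^2,\qquad h_i(w)=E[\xi-w_i;\ I=i].$$

Let $D_k$ be the minimal distortion with $k$ units. Thus $D_1=E|\xi-E\xi|^2$, and we set $D_0=D_1$. A configuration of distinct points is *stationary* if $h=0$.

A distant unit $y$ which competes only with units near the origin wins approximately the half-space $2x\cdot y>|y|^2$. Accordingly, for $y\in\Omega\setminus\{0\}$ define

$$\begin{aligned}G(y)&=\int(2x\cdot y-|y|^2)_+\,\nu(dx)=\frac{2^\alpha|y|^{2-2\alpha}}{\alpha(\alpha-1)}\int(\theta\cdot y)_+^\alpha\varphi(\theta)\,d\theta,\\ H(y)&=\tfrac12\nabla G(y)=\int_{2x\cdot y>|y|^2}(x-y)\,\nu(dx).\end{aligned}\tag{4}$$

Here $d\theta$ is surface measure on the unit vectors of $\Omega$, or counting measure if $M=1$. The function $G$ is positive, $C^2$, and homogeneous of degree $2-\alpha$. By Euler's identity, along $\dot y=H(y)$,

$$\frac d{dt}|y|^\alpha=-\frac{\alpha(\alpha-2)}2|y|^{\alpha-2}G(y)\in[-C,-c].$$

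Hence every solution reaches the origin in finite time.

**DEFINITION 1.** *Let $\Phi_t(y)$ be the flow of $H$, stopped at the origin. The return time $T(y)$ is the time at which it reaches the origin, with $T(0)=0$. We put $\kappa=\nu\{T>1\}$.*

Continuous dependence on the initial point and the preceding bound show that $T$ is continuous. Moreover,

$$c|y|^\alpha\le T(y)\le C|y|^\alpha,\qquad T(sy)=s^\alpha T(y),\qquad T(\Phi_t(y))=(T(y)-t)_+.\tag{5}$$

Thus $0<\kappa<\infty$, and (2) gives $P(T(\xi)>s)\sim\kappa/s$ as $s\to\infty$. Define

$$K_n(R)=\#\{i:|w_i(n)|>R\},\qquad \mu_n=\kappa\sum_{k=1}^n\frac{\eta_k^\alpha}{1+t_n-t_k}.\tag{6}$$

We write $\mathrm{Po}(\mu)$ for a Poisson variable of mean $\mu$, and $d_{TV}$ for the total variation distance between laws.

**THEOREM 2.** *Under the assumptions above,*

$$\lim_{R\to\infty}\limsup_{n\to\infty}\ d_{TV}\Big(K_n(R),\ \min\{\mathrm{Po}(\mu_n),N-1\}\Big)=0.$$

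The proof is in Section 3. The idea is that a large input throws its winner to about $\eta_k\xi_k$. That unit is still away at time $n$ if $T(\eta_k\xi_k)>t_n-t_k$, and these events are rare and independent.

**COROLLARY 3.** *The sequence $w(n)$ is bounded in probability if and only if $\mu_n\to0$. If $\eta_n$ is nonincreasing, this is equivalent to* (II″)*, and*

$$\eta_n^{\alpha-1}\log n\to\ell\in[0,\infty]\quad\text{implies}\quad\mu_n\to\kappa\ell.$$

PROOF. The first assertion follows from Theorem 2. For nonincreasing rates, comparison with an integral gives

$$\mu_n/\kappa\ge\eta_n^{\alpha-1}\log(1+t_n)\ge\eta_n^{\alpha-1}\log(n\eta_n).$$

Along any subsequence on which $\eta_n^{\alpha-1}\log n$ is bounded away from zero, $\log(n\eta_n)\sim\log n$. This gives the required lower bounds.

Now let $\ell=\limsup\eta_n^{\alpha-1}\log n<\infty$. The terms of $\mu_n/\kappa$ with $t_k\le t_n/2$ contribute at most $2t_n^{-1}\sum_{k\le n}\eta_k^\alpha\to0$. The other terms have $k>t_n/2$, so $\eta_k^{\alpha-1}\le(\ell+o(1))/\log t_n$. Since $\sum_{k\le n}\eta_k/(1+t_n-t_k)\le\log t_n+O(1)$, we obtain $\limsup\mu_n\le\kappa\ell$. ∎

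The next lemma is elementary and does not use Theorem 2. For $k\le n$ and $r>0$, let

$$F(k,r)=\Big\{\sum_{k<j\le n}\eta_j|\xi_j|1_{\{|\xi_j|>r\}}\le r\Big\}.$$

By (3) and Markov's inequality, also when $k$ is a stopping time,

$$P\big(F(k,r)^c\mid\mathcal F_k\big)\le C(t_n-t_k)r^{-\alpha}.\tag{7}$$

**LEMMA 4.**

(a) *$E\,D(w(n))$ and $E\min_i|w_i(n)|^2$ are bounded in $n$.*

(b) *Suppose that $F(k,r)$ occurs and that some unit has norm at most $r$ at time $k$. Then every such unit has norm at most $2r$ throughout $[k,n]$. Every unit with norm above $7r$ at time $k$ keeps norm above $4r$ on $[k,n]$, and wins no input of norm at most $r$ in $(k,n]$.*

PROOF. (a) Let $w'$ result from $w$ by one step, with displacement $\Delta=\eta(\xi-w_I)$. Using the old cells to bound the new distortion, we get

$$D(w')\le D(w)-2\Delta\cdot h_I(w)+|\Delta|^2.\tag{8}$$

So $ED(w')\le(1+\eta^2)D(w)-2\eta|h(w)|^2$. With $a=\min_i|w_i|$,

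$$\tfrac12a^2-E|\xi|^2\le D(w)\le2a^2+2E|\xi|^2,\qquad\sum_{i:\,w_i\ne0}\frac{w_i}{|w_i|}\cdot h_i\le E|\xi|-a.$$

Hence $|h|^2\ge cD-C$. For small $\eta$ we obtain $ED(w')\le(1-c\eta)D(w)+C\eta$, which proves (a).

(b) The quantity $\max(|w_i|,r)$ increases only when $|\xi_j|>r$, and then by at most $\eta_j|\xi_j|$. This proves the first claim. Consequently every winner satisfies $|\xi_j-w_I|\le|\xi_j|+2r$. A winner of norm above $4r$ therefore requires $|\xi_j|>r$, and it moves by at most $3\eta_j|\xi_j|$. These displacements total at most $3r$. ∎

The remaining units behave optimally under the following absence of spurious stationary points:

(O) For each $k\le N$, every stationary configuration of $k$ units has distortion $D_k$.

**THEOREM 5.** *Suppose that* (O) *holds or that $\mu_n\to\infty$. Then, for every $\epsilon>0$,*

$$\lim_{R\to\infty}\limsup_{n\to\infty}P\big(|D(w(n))-D_{N-K_n(R)}|>\epsilon\big)=0.$$

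*In particular, $\mu_n\to\infty$ implies $D(w(n))\to D_1$ in probability.*

PROOF. If some unit has norm at most $R/2$, the units of norm above $R$ win only inputs of norm at least $R/4$. By (3), deleting them raises $D$ by at most $CR^{2-\alpha}$. Together with Lemma 4(a), this gives the lower bound on $D(w(n))$.

For the upper bound put $e=\sqrt D$ and $e_j=\sqrt{D_j}$. Fix $\psi:\mathbb R\to[0,1]$ with two bounded continuous derivatives, with $\psi=0$ on $(-\infty,0]$ and $\psi'>0$ on $(0,\infty)$.

For $R<R'$, call a configuration *clean* if no norm lies in $(R,R']$ and the number $j$ of norms at most $R$ is positive. In the case $\mu_n\to\infty$, require also $j=1$. Fix $\epsilon>0$. Since $K_k(R)\ge K_k(R')$, Theorem 2 shows that, for all large $R$ and every $R'>R$, the configuration $w(k)$ is clean with probability at least $1-\epsilon$ for large $k$. Fix such an $R$.

We claim that there is $c_1>0$ such that, for all large $R'$, clean configurations of distinct points satisfy

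$$\psi(e-e_j)\ge\epsilon\quad\Longrightarrow\quad\psi'(e-e_j)\,|h|^2/e\ge c_1.\tag{9}$$

Note that $e$ is bounded on clean configurations. If the claim fails, there is thus a sequence with $\psi(e-e_j)\ge\epsilon$ and $h\to0$, in which $j$ units converge and the others tend to infinity.

Suppose that several units have the same limit. The cell of that limit has positive probability. So along a subsequence one of these units, $i$, has a cell of probability at least some $p>0$. Let $l$ be another of them, and $v$ the unit vector along $w_i-w_l$. On the cell of $i$ we have $v\cdot(x-w_i)\ge-|w_i-w_l|/2$. Choose $s>0$ such that every slab of width $2s$ has probability at most $p/2$. Then $v\cdot h_i\ge sp/2-o(1)$, a contradiction.

The $j$ limits are therefore distinct and form a stationary configuration. Its distortion is $D_j$, by (O) or because $j=1$. This contradicts $\psi(e-e_j)\ge\epsilon$ and proves (9).

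Choose $S$ with $\exp(-c_1S)\le\epsilon$, and $n'$ with $t_n-t_{n'}\in[S,S+1]$. By (7), we can take $R'\ge7R$ so large that $F(n',R'/7)$ has probability at least $1-\epsilon$. If this event occurs and $w(n')$ is clean, then Lemma 4(b) shows that every clean $w(k)$, $n'\le k\le n$, has the same value $j=N-K_{n'}(R)$.

Put $u_k=E\psi(e(w(k))-e_j)$ with this $j$. By (8),

$$e(w')\le e-\Delta\cdot h_I/e+|\Delta|^2/(2e),$$

where $|h|\le e$ and $e\ge e_N>0$. Use the Lipschitz bound on $\psi$ for the last term and Taylor's formula for the middle term. Lemma 4(a) and (9) then give, for large $n$ and $n'\le k<n$,

$$u_{k+1}\le u_k-c_1\eta_{k+1}(u_k-4\epsilon)+C\eta_{k+1}^2.$$

Hence $\limsup u_n\le5\epsilon$. Replacing $j$ by $N-K_n(R)$ changes $u_n$ by at most $3\epsilon$. Since $\epsilon$ is arbitrary, the upper bound follows. ∎

### 2.2. Examples

**EXAMPLE 1.** Let $f(x)=\alpha(1+x)^{-\alpha-1}$ on $[0,\infty)$, the Pareto density. Then $G(y)=2^\alpha y^{2-\alpha}/(\alpha-1)$, so that $T(y)=\kappa y^\alpha$ with

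$$\kappa=\frac{\alpha-1}{\alpha(\alpha-2)2^{\alpha-1}}.\tag{10}$$

For each $k$ the stationary configuration is unique up to labelling (cf. [15]). We recall the argument. Shift the support to $[1,\infty)$, and let $1=b_0<\dots<b_{k-1}$ be the left endpoints of the cells. The last centroid is $\alpha b_{k-1}/(\alpha-1)$. The midpoint condition determines the preceding centroid. That centroid determines $b_{k-2}$, because a centroid increases strictly with the left endpoint of its cell. Continuing, and using scale invariance, we find that all these points are fixed multiples of $b_{k-1}$. The equation $b_0=1$ fixes the scale.

Minimizers exist, have distinct points, and are stationary [16, Section 4]. So (O) holds. For nonincreasing rates, Corollary 3 and Theorem 5 show that **the weights converge in probability to the global minimum if and only if (II″) holds**.

For instance, take $\alpha=3$, $N=2$, and nonincreasing $\eta_n\sim\gamma/\sqrt{\log n}$. Then $\kappa=1/6$, $b_1=1+\sqrt3$, and $D(w(n))$ converges in law to

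$$\begin{cases}D_2=3-\tfrac32\sqrt3&\text{with probability }e^{-\gamma^2/6},\\ D_1=\tfrac34&\text{with probability }1-e^{-\gamma^2/6}.\end{cases}$$

**EXAMPLE 2.** Let $\Omega=\mathbb R^M$ and let $\varphi$ be constant, as for the spherical Student law with $\alpha$ degrees of freedom. By (4), $\kappa$ is the constant (10) divided by the average of $(\theta_1)_+^\alpha$ over the sphere:

$$\kappa=\frac{\alpha-1}{\alpha(\alpha-2)2^{\alpha-1}}\cdot\frac{2\sqrt\pi\,\Gamma((\alpha+M)/2)}{\Gamma((\alpha+1)/2)\,\Gamma(M/2)}.$$

This grows like $M^{\alpha/2}$ with the dimension.

**EXAMPLE 3.** The rate in [2, Theorem 7] solves $\eta(t)\log\int_0^t\eta=\gamma^2$, so it is asymptotic to $\gamma^2/\log t$. Its discrete version satisfies (II″) for every $\alpha>2$. A nonincreasing rate $\eta_n\sim\gamma(\log n)^{-\beta}$ with $0<\beta<1$ gives $\mu_n\to\infty$ whenever $2<\alpha<1+1/\beta$.

The variant in [2, Remark 4], with unit noise coefficient, has order $1/\log\log t$. It gives $\mu_n\to\infty$ for every $\alpha>2$. Whenever $\mu_n\to\infty$, the limiting distortion exceeds the optimum by the factor $D_1/D_N$, which is unbounded in $N$.

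**REMARK 1.** Boundedness in probability cannot be replaced by almost sure boundedness. We have $|w(n)|+|w(n-1)|\ge\eta_n|\xi_n|$. By the Borel–Cantelli lemma, the weights are almost surely unbounded as soon as $\sum\eta_n^\alpha=\infty$.

## 3. THE NUMBER OF LOST UNITS

### 3.1. A Liapunov Function

A distant unit may drift outwards when another unit is close to it. However, a group which is well separated from all smaller units drifts inwards as a whole. For $w\in\Omega^k$, $k\le N$, put

$$g_J(w)=\sum_{i\in J}w_i\cdot h_i(w)=E[w_I\cdot(\xi-w_I);\ I\in J].$$

**LEMMA 6.** *For each $a\in(0,1]$ there are $b(a)\in(0,a/3]$, $c>0$ and $R_0\ge1$ with the following property. Let $r=|w|\ge R_0$, and let $J\ne\emptyset$ satisfy $|w_i|\ge ar$ for $i\in J$ and $|w_i|\le b(a)r$ for $i\notin J$. Then $g_J(w)\le-cr^{2-\alpha}$. If $J$ contains all $k$ units, then $g_J(w)\le-cr^2$.*

PROOF. If $J$ contains all units, then $g_J\le rE|\xi|-a^2r^2$.

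Suppose that the assertion fails for a proper subset $J$. Then there is a sequence with $r\to\infty$, $w/r\to y$ and $\liminf r^{\alpha-2}g_J(w)\ge0$, where $|y_i|\ge a$ on $J$ and $y_i=0$ off $J$. Set

$$G_J(y)=\int\max_{i\in J}\,(2x\cdot y_i-|y_i|^2)_+\,\nu(dx)>0.$$

The cells of the units in $J$ lie in $\{|x|\ge ar/3\}$. Rescaling by $r$, and using (2) and dominated convergence, we obtain

$$r^{\alpha-2}g_J(w)\to\int y_I\cdot(x-y_I)1_{\{I\in J\}}\,\nu(dx)=\frac12\frac d{ds}G_J(sy)\Big|_{s=1}.$$

Here $y_I$ is the point of $y$ nearest to $x$. It is well defined for almost every $x$, even if some of the $y_i$ coincide. Since $G_J(sy)=s^{2-\alpha}G_J(y)$, the limit is negative, a contradiction. ∎

We now build a smooth function whose gradient involves only such groups.

**LEMMA 7.** *There are constants $c_0,C_0,\eta_*>0$, $B\ge1$, and for each $k\le N$ a function $W$ on $\Omega^k$ with*

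$$2^{-\alpha}|w|^{2\alpha}\le W(w)\le|w|^{2\alpha},$$

*such that the following holds. Let $w'$ result from $w$ by one step of* (1) *for these $k$ units, with rate $\eta\le\eta_*$. If a Borel set $\mathcal E\subset\Omega$ and a number $u>0$ satisfy $\{|x|\le B|w|\}\subset\mathcal E\subset\{|x|\le u/\eta\}$ within $\Omega$, then*

$$E[W(w')-W(w);\ \xi\in\mathcal E]\le-c_0\eta|w|^\alpha+C_0\eta+C_0\eta^\alpha u^\alpha.\tag{11}$$

PROOF. *Construction.* Put $d_0=1$ and $a_j=\sqrt{d_{j-1}}/2$ for $1\le j\le N$, where $d_1,\dots,d_{N-1}$ are chosen successively so that

$$0<d_j\le\frac1{4N},\qquad3d_j\le b(a_j)^2.$$

Let $\gamma_j=1-d_1-\dots-d_{j-1}$, $s=\frac12\min_jd_j$ and $a=\min_ja_j$. For the nonempty sets $J\subset\{1,\dots,k\}$, take independent auxiliary variables $\omega_J$ with smooth densities supported in $[\gamma_{|J|}-s,\gamma_{|J|}]\subset[\frac12,1]$. Define

$$Q(w)=E_\omega\max_J\,\omega_J|w_J|^2,\qquad W=Q^\alpha.$$

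With $r=|w|$, the maximum lies in $[r^2/2,r^2]$. If $F_J$ is the distribution function of $\omega_J$, then

$$Q(w)=\int_0^\infty\Big(1-\prod_JF_J\big(v/|w_J|^2\big)\Big)dv.$$

The integrand is smooth for $v>0$, equals one for $v<r^2/2$, and vanishes for $v>r^2$. So $Q$ is smooth away from $w=0$. The function $W$ is homogeneous of degree $2\alpha>4$, and is therefore $C^2$ everywhere.

For $w\ne0$, let $J_*$ be the almost surely unique maximizer, and $j=|J_*|$. Comparing $J_*$ with $J_*\cup\{i\}$ for $i\notin J_*$ gives $\frac12|w_i|^2\le\frac32d_jr^2$. If $j\ge2$, comparing it with $J_*\setminus\{i\}$ for $i\in J_*$ gives $|w_i|^2\ge\frac12d_{j-1}|w_{J_*}|^2\ge\frac14d_{j-1}r^2$. If $j=1$, its element has $|w_i|^2\ge r^2/2$. Thus

$$|w_i|\ge a_jr\quad(i\in J_*),\qquad|w_i|\le b(a_j)r\quad(i\notin J_*).\tag{12}$$

Lemma 6 therefore applies to every maximizer, with common constants $c$ and $R_0$. Also

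$$\nabla_iW(w)=2\alpha Q^{\alpha-1}E_\omega\big[\omega_{J_*}1_{\{i\in J_*\}}\big]\,w_i.\tag{13}$$

*The drift.* Put $\Delta=w'-w$, so that $|\Delta|\le\eta(|\xi|+r)$. By Taylor's formula,

$$W(w')-W(w)\le\nabla W\cdot\Delta+C\eta^2r^{2\alpha-2}(|\xi|^2+r^2)+C|\eta\xi|^{2\alpha}.\tag{14}$$

By (3), the last term contributes at most $C\eta^\alpha u^\alpha$ on $\mathcal E$. For $r\le R_0$ the other terms contribute at most $C\eta$, and (11) follows by enlarging $C_0$.

Let $r>R_0$. Again by (3),

$$E\big[|\nabla W\cdot\Delta|;\ \xi\notin\mathcal E\big]\le CB^{1-\alpha}\eta r^\alpha.\tag{15}$$

Let $\pi$ be the probability that $J_*$ contains all $k$ units, and let $\pi_0$ be a small constant.

Suppose first that $\pi<\pi_0$. We claim that inputs with $|\xi|\le ar/4$ do not increase $W$. This is clear if $|w'_I|\le|w_I|$. Otherwise $|w'_I|\le|\xi|<a|w'|$. Then $I$ belongs to no maximizer at $w'$, by (12), and again $W(w')\le W(w)$.

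We may thus discard these inputs and apply (14) only on $\{|\xi|>ar/4\}$. By (12), this event contains $\{I\in J_*\}$ whenever $J_*$ is proper. By (13), Lemma 6 and (3), the integral of $\nabla W\cdot\Delta$ over it is at most

$$\big(-c(1-\pi)+C\pi\big)\eta r^\alpha.$$

The integral of the second term in (14) over it is at most $C\eta^2r^\alpha$. Fix $\pi_0$ so that $-c(1-\pi_0)+C\pi_0<0$.

Suppose next that $\pi\ge\pi_0$. Then (13) and Lemma 6 give $E[\nabla W\cdot\Delta]\le-c\pi_0\eta r^{2\alpha}$. The second term of (14) has expectation at most $C\eta^2r^{2\alpha}$.

In both cases, (11) follows from (15) on taking $B$ large and $\eta_*$ small. ∎

We shall apply Lemma 7 to a subfamily $w_J$ of the network. The set $\mathcal E$ will exclude the inputs won by other units, as well as the inputs which are too large.

### 3.2. The Motion on One Scale

The notation $X=o_P(Y)$ means that $X/Y\to0$ in probability.

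**LEMMA 8.** *Consider a sequence of finite runs of* (1)*, each with its own rates, deterministic initial state, length $n$ and scale $\rho$. Suppose that*

$$\rho\to\infty,\qquad\bar\eta=\max_{j\le n}\eta_j\to0,\qquad t_n\le\rho^\alpha.$$

*Let the units consist of a nonempty inner group with $|w_i(0)|/\rho\to0$, a possibly empty outer group with $|w_i(0)|/\rho\to\infty$, and one further unit $y$, with $z=y(0)/\rho$ in a fixed compact subset of $\Omega\setminus\{0\}$. Then, in probability and uniformly in $j\le n$, the ratios $|w_i(j)|/\rho$ tend to zero on the inner group and to infinity on the outer group, and*

$$y(j)/\rho-\Phi_{t_j/\rho^\alpha}(z)\to0.$$

PROOF. For the outer group, use (7) and Lemma 4(b), with $r/\rho\to\infty$ so slowly that all outer units start beyond $7r$.

We next record a confinement estimate. Fix $0<\epsilon_1<\epsilon_2\le1$, and suppose that $|w_J|\le\epsilon_1\rho$ at some stopping time. Consider the event that $|w_J|$ later exceeds $\epsilon_2\rho$, all other units having stayed beyond $(2B+1)\epsilon_2\rho$ until the preceding step. Its conditional probability is at most

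$$2^\alpha(\epsilon_1/\epsilon_2)^{2\alpha}+o(1).\tag{16}$$

Indeed, a step with $|\eta_j\xi_j|>\rho$ occurs with probability at most $C\bar\eta^{\alpha-1}$, so we may suppress such steps. As long as $|w_J|\le\epsilon_2\rho$ and the other units are that far away, every input of norm at most $B|w_J|$ is won by $J$. Hence (11) applies with $u=\rho$. Its positive terms sum to at most $C_0(\rho^\alpha+\bar\eta^{\alpha-1}\rho^{2\alpha})=o(\rho^{2\alpha})$. Optional stopping gives (16).

Fix a small $\epsilon>0$. Put $Y_j=y(j)/\rho$, and let $\tau$ be the first time that $|Y_j|\notin(\epsilon,1/\epsilon)$. By (16), the inner group is $o_P(\rho)$ up to $\tau\wedge n$. We may therefore choose a deterministic $\epsilon'\to0$ and stop also when an inner norm exceeds $\epsilon'\rho$ or an outer norm falls below $\rho/\epsilon'$, in such a way that this additional stopping has probability $o(1)$.

Before stopping, the rescaled cell of $y$ lies in $\{|x|\ge\epsilon/3\}$ and approaches the half-space in (4). By (2), (3) and dominated convergence, uniformly over these states,

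$$E[Y_j-Y_{j-1}\mid\mathcal F_{j-1}]=\frac{\eta_j}{\rho^\alpha}\big(H(Y_{j-1})+o(1)\big),\qquad E\big[|Y_j-Y_{j-1}|^2\mid\mathcal F_{j-1}\big]\le C_\epsilon\frac{\eta_j^2}{\rho^\alpha}.$$

The martingale part has total variance at most $C_\epsilon\bar\eta\to0$, and $H$ is locally Lipschitz. The inequalities of Doob and Gronwall give

$$\max_{j\le\tau\wedge n}|Y_j-\Phi_{t_j/\rho^\alpha}(z)|=o_P(1).$$

The norm decreases along the flow. So, outside an event of probability $o(1)$, if $\tau\le n$ then the exit is through the inner boundary, and the flow has norm at most $2\epsilon$ from then on. Apply (16) at time $\tau$ to the inner group together with $y$, with $\epsilon_1=2\epsilon$ and $\epsilon_2=\sqrt\epsilon$. These units stay within $\sqrt\epsilon\rho$ of the origin, except with probability $C\epsilon^\alpha+o(1)$. Let $\epsilon\to0$. ∎

Since Lemma 8 holds for arbitrary sequences, its conclusion is uniform in the data. By the Markov property, it also applies from stopping times at which its hypotheses hold in probability.

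### 3.3. The Large Steps

Suppose that Theorem 2 is false. Then there are $\epsilon_0>0$ and $1\le R_m\to\infty$ such that, for each $m$, the distance in the theorem with $R=R_m$ exceeds $\epsilon_0$ for infinitely many $n$. We shall choose one such $n=n_m$. Write

$$R=R_m,\qquad L=R^\alpha,\qquad\sigma_k=L+t_n-t_k,\qquad\rho_k=\sigma_k^{1/\alpha},\qquad\lambda_m=\sum_{m<k\le n}\frac{\eta_k^\alpha}{\sigma_k}.$$

For fixed $m$, conditions (I) and (II′) give

$$0\le\frac{\mu_n}\kappa-\lambda_m\le\frac m{1+t_n-t_m}+L\sum_{k\le n}\frac{\eta_k^\alpha}{(1+t_n-t_k)^2}\to0\qquad(n\to\infty).$$

We can therefore take $n_m$ so large that, as $m\to\infty$,

$$\mu_n-\kappa\lambda_m\to0,\qquad|w(m)|=o_P(\rho_m).\tag{17}$$

Pass to a subsequence with $\lambda_m\to\lambda\in[0,\infty]$. All limits below are along this subsequence. Note that $\bar\eta=\sup_{k>m}\eta_k\to0$. Also $\sigma_k\le\sigma_{k-1}\le2\sigma_k$, so sums of $\eta_k\sigma_k^{-s}$ are comparable to integrals of $\sigma^{-s}$. By Lemma 4(a),

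$$P(K_n(R)=N)\to0.\tag{18}$$

Fix $\delta>0$. Call step $k$ *large* if $|\eta_k\xi_k|^\alpha>\delta\sigma_k$, and *lasting* if $T(\eta_k\xi_k)>\sigma_k$.

**LEMMA 9.** *Consider only the steps in a deterministic window $(n_0,n]$, with $n_0\ge m$ and $\sum_{n_0<k\le n}\eta_k^\alpha/\sigma_k\to\lambda'<\infty$.*

(a) *The numbers of large and of lasting steps converge in law to $\mathrm{Po}(A\lambda'/\delta)$ and $\mathrm{Po}(\kappa\lambda')$, respectively.*

(b) *Uniformly over large steps $k$, the quantities $|\eta_k\xi_k|/\rho_k$ and $|T(\eta_k\xi_k)/\sigma_k-1|^{-1}$ are bounded in probability, and $L/\sigma_k=o_P(1)$.*

(c) *Uniformly over pairs of large steps $k<l$, we have $|\xi_l|=o_P(\rho_k)$, and hence $\sigma_l=o_P(\sigma_k)$.*

PROOF. The steps are independent. Uniformly in $k$, step $k$ is large with probability $p_k\sim A\eta_k^\alpha/(\delta\sigma_k)$, and lasting with probability asymptotic to $\kappa\eta_k^\alpha/\sigma_k$. These probabilities tend to zero uniformly, which gives (a).

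For fixed large $s$, the expected number of steps with $|\eta_k\xi_k|>s\rho_k$ is $O(s^{-\alpha})$. The expected number with $|T(\eta_k\xi_k)/\sigma_k-1|\le1/s$ is $O(1/s)+o(1)$. The expected number of large steps with $\sigma_k\le sL$ is $O(s\bar\eta^{\alpha-1})$. This proves (b).

For fixed $\epsilon>0$, with constants depending on $\epsilon$ and $\delta$,

$$\sum_{l>k}P(l\text{ is large},\ |\xi_l|>\epsilon\rho_k)\le C\sum_{l>k}\min\Big(\frac1{\sigma_k},\frac{\eta_l^\alpha}{\sigma_l}\Big)\le C\sigma_k^{2/\alpha-1}\sum_{l>k}\eta_l^2\sigma_l^{-2/\alpha}\le C\bar\eta.$$

We used $\min(x,y)\le x^{1-2/\alpha}y^{2/\alpha}$ and $2/\alpha<1$. Multiplying by $p_k$ and summing over $k$ proves (c). ∎

### 3.4. Proof of Theorem 2

We show that the distance in the theorem tends to zero along the chosen sequence, which is a contradiction.

**The case $\lambda<\infty$.** Take $n_0=m$. By (5), we can take $\delta$ so small that every lasting step is large. Let $U_1<U_2<\cdots$ be the large steps in $(m,n]$, with $U_i=\infty$ when there are fewer than $i$. Let $V$ be the number of lasting steps, which does not depend on $\delta$. We prove

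$$\limsup P\big(K_n(R)\ne\min(V,N-1)\big)\le C\delta\lambda,\tag{19}$$

with $C$ independent of $\delta$. Letting $\delta\to0$, and using Lemma 9(a) and (17), then completes this case.

We construct stopping times $S_i$ and nonempty sets $J_i$ of units, known at time $S_i$. We start from $S_0=m$ and $J_0=\{1,\dots,N\}$. As long as the construction continues, the following hold outside an event of probability $o(1)$.

(A) $S_i\le n$ and $S_i<U_{i+1}$. Exactly $N-|J_i|$ of the steps $U_1,\dots,U_i$ are lasting.

(B) $|w_{J_i}(S_i)|=o_P(\rho_{S_i})$.

(C) If $i\ge1$, then $S_i>U_i$ and $\rho_{S_i}=o_P(\rho_{U_i})$. The maximum of $\rho_{U_i}/|w_l(k)|$ over $l\notin J_i$ and $U_i\le k\le n$ is bounded in probability.

For $i=0$, these follow from (17). By Lemma 9(a), it suffices to treat any fixed number of stages.

Since $R\le\rho_{S_i}$, property (C) shows that, with high probability, all units outside $J_i$ are counted in $K_n(R)$. If $|J_i|=1$, we end the construction. Then $V\ge N-1$, and $K_n(R)=N-1$ with high probability by (18). Assume now that $|J_i|\ge2$, and write $J=J_i$ and $U=U_{i+1}$.

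*Between two large steps.* Put

$$Z_k=|w_J(k)|^\alpha/\sigma_k,\qquad X_k=W(w_J(k))/\sigma_k^2,\qquad z_0=\min(1,c_0/4).$$

Thus $2^{-\alpha}Z_k^2\le X_k\le Z_k^2$. By (B), we may restrict to the event $Z_{S_i}\le z_0$.

Let $\zeta_i$ be the first $k\ge S_i$ at which $k=n$, or $k=U$, or $Z_k>z_0$, or some unit outside $J$ has norm at most $(2B+1)\rho_k$. The last alternative has probability $o(1)$, by (C). Say that stage $i$ *fails* if $\zeta_i<U$ and $Z_{\zeta_i}>z_0$. A failure ends the construction.

Let $\widetilde X$ be $X$ with the movement of the weights at step $U$ suppressed. On the event $\{S_i<k\le\zeta_i\}\in\mathcal F_{k-1}$, apply Lemma 7 with $u^\alpha=\delta\sigma_k$. Take for $\mathcal E$ the inputs which are won by $J$ and do not make step $k$ large. For large $m$ this set contains all inputs of norm at most $B\rho_{k-1}$, as required.

The change of denominator contributes

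$$W(w_J(k-1))\big(\sigma_k^{-2}-\sigma_{k-1}^{-2}\big)\le2z_0\eta_k|w_J(k-1)|^\alpha/\sigma_k^2.$$

This is at most half of the negative term obtained from (11). Hence

$$E[\widetilde X_k-\widetilde X_{k-1}\mid\mathcal F_{k-1}]\le-\frac{c_0}2\frac{\eta_kZ_{k-1}}{\sigma_k}+C_0\frac{\eta_k}{\sigma_k^2}+C_0\delta\frac{\eta_k^\alpha}{\sigma_k}.$$

We have $\sum\eta_k/\sigma_k^2\le4/L\to0$, and the expected initial value tends to zero by (B). Optional stopping gives

$$2^{-\alpha}z_0^2\,P(\text{stage }i\text{ fails})+\frac{c_0}2E\sum_{S_i<k\le\zeta_i}\frac{\eta_kZ_{k-1}}{\sigma_k}\le o(1)+C_0\delta\,E\sum_{S_i<k\le\zeta_i}\frac{\eta_k^\alpha}{\sigma_k}.\tag{20}$$

The sums are empty if the stage is not reached. The intervals $(S_i,\zeta_i]$ are disjoint. So the total failure probability over any fixed number of stages is at most $C\delta\lambda+o(1)$, with $C$ independent of that number and of $\delta$.

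If $\zeta_i=n<U$ and the stage does not fail, then $|w_J(n)|^\alpha\le L$. Thus $K_n(R)=N-|J|=V$ with high probability, and we end the construction.

It remains to consider $\zeta_i=U$. The event that step $k$ is large is independent of $\mathcal F_{k-1}$. Therefore, by (20),

$$E[Z_{U-1};\ \zeta_i=U]=E\sum_{S_i<k\le\zeta_i}p_kZ_{k-1}\le\frac{C\bar\eta^{\alpha-1}}\delta\,E\sum_{S_i<k\le\zeta_i}\frac{\eta_kZ_{k-1}}{\sigma_k}\to0.$$

So $|w_J(U-1)|=o_P(\rho_U)$.

*After the large step.* If $i\ge1$, property (C) and Lemma 9(c) show that both $|\xi_U|$ and $\rho_U$ are negligible compared with the norms of the units outside $J$. If $i=0$, there are no such units. Hence, with high probability, the winner at step $U$ belongs to $J$. Its new position is

$$y=\eta_U\xi_U+o_P(\rho_U).$$

By Lemma 9(b) and the definition of a large step, $|y|/\rho_U$ is bounded away from zero and infinity in probability. Apply Lemma 8 from time $U$, with $\rho=\rho_U$ and with the other members of $J$ as the inner group. The flow time corresponding to step $k$ is $1-\sigma_k/\sigma_U$.

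By continuity of $T$ and Lemma 9(b), $T(y/\rho_U)$ is bounded away from one in probability. With high probability it exceeds one exactly when $U$ is lasting. Now (5) gives two alternatives.

- If $U$ is lasting, the norm of the winner stays of order $\rho_U$ up to time $n$. We obtain $J_{i+1}$ by removing the winner from $J$.
- If $U$ is not lasting, the winner is $o_P(\rho_U)$, uniformly over the times $k$ with $\sigma_k/\sigma_U\le1-T(y/\rho_U)$. We put $J_{i+1}=J$.

Let $S_{i+1}$ be the first $k>U$ with $\sigma_k\le\vartheta\sigma_U$, where $\vartheta$ is deterministic and tends to zero. We choose it so slowly that the errors in Lemma 8 are $o_P(\vartheta^{1/\alpha})$, that $L/\sigma_U=o_P(\vartheta)$, and that $\sigma_{U_{i+2}}/\sigma_U=o_P(\vartheta)$ when $U_{i+2}$ exists. Lemmas 8 and 9 allow this choice.

Since $\vartheta\sigma_U/2\le\sigma_{S_{i+1}}\le\vartheta\sigma_U$, properties (A)–(C) hold for $i+1$. This completes the induction and proves (19).

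**The case $\lambda=\infty$.** By (17) and (18), it suffices to show that $P(K_n(R)\ge N-1)\to1$.

Fix $q\ge1$ and $0<\lambda'<\infty$. Put $\delta=(100q)^\alpha$ and $r_k=q\rho_k$. The terms of $\lambda_m$ tend to zero uniformly, so we can choose a window $(n_0,n]$ as in Lemma 9 with limit $\lambda'$. Let $U_1<U_2<\cdots$ be its large steps.

Let $\tau$ be the first $k\in[n_0,n]$ at which one unit has norm at most $r_k$ and all the others have norm above $7r_k$. If $\tau$ exists and $F(\tau,r_\tau)$ occurs, then $K_n(R)\ge N-1$ by Lemma 4(b).

Except with probability at most

$$P\big(\mathrm{Po}(A\lambda'/\delta)<N-1\big)+CNq^{-\alpha}+o(1),\tag{21}$$

the following all hold:

1. The steps $U_1,\dots,U_{N-1}$ exist, and $|\xi_{U_j}|\le\rho_{U_i}$ for $i<j\le N-1$.
2. The events $F(U_i,7r_{U_i-1})$, $i\le N-1$, occur, and so does $F(\tau,r_\tau)$ if $\tau$ exists.
3. At each time $U_i-1$ some unit has norm at most $\rho_{U_i}$.

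The first statement follows from Lemma 9 and the second from (7). The third fails with probability at most $\sum_kp_k\,C/R^2\to0$, by independence and Lemma 4(a).

Suppose that these statements hold and that $\tau$ does not exist. Fix $U=U_i$ and put $r=7r_{U-1}$, so that $\rho_U\le r\le14q\rho_U$. At time $U-1$ at least two units have norm at most $r$. One of them does not move at step $U$.

The winner was within $|\xi_U|+\rho_U$ of the input. Its new norm is therefore at least

$$|\xi_U|-(1-\eta_U)(|\xi_U|+\rho_U)\ge\eta_U|\xi_U|-\rho_U>7r.$$

By Lemma 4(b), it keeps norm above $4r>R$ until time $n$, and it wins none of the steps $U_{i+1},\dots,U_{N-1}$. So the winners of $U_1,\dots,U_{N-1}$ are distinct, and $K_n(R)\ge N-1$.

Let $\lambda'\to\infty$ and then $q\to\infty$ in (21). This completes the proof of Theorem 2. ∎

## 4. CONCLUSIONS

For simple competitive learning with inputs satisfying (2), we have determined which deterministic VLRPs of infinite sum keep the weights bounded in probability. For all the others, we have found the asymptotic law of the number of lost units. For nonincreasing rates the boundary is $(\log n)^{-1/(\alpha-1)}$. Condition (II) can thus be relaxed a long way, but not as far as (II′), even when the distortion has a unique stationary point. Among the rates $(\log n)^{-\beta}$, the annealing exponent $\beta=1$ is the smallest one which loses no unit for any tail index $\alpha>2$.

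Two questions remain open here. Without (O), we have not identified the positions of the remaining units when more than one is left. We have also not treated neighbourhood interactions. If the neighbourhood function takes values in $[\Lambda_0,1]$ with $\Lambda_0>0$, then $|w_i(n)|\le(1-\Lambda_0\eta_n)|w_i(n-1)|+\eta_n|\xi_n|$, and no unit is lost. It would be interesting to know how quickly this interaction may be switched off.
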